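# Kernel estimation of singular distributions and the deficiency of the empirical distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel smoothing of the empirical distribution is known to save order $n^{2/3}$ of the $n$ observations when the distribution function $F$ is smooth. We ask how many it can save when $F$ has no density. Our kernels are even, bounded and compactly supported, and our bandwidths are nonrandom and do not vary with the point of estimation. First, for pointwise mean squared error and nonnegative, unimodal, Lipschitz kernels, we show that $F$ has no singular mass on the set where the saving is eventually at least of order $\sqrt n$. Every smaller order is attained, $F$-almost everywhere, by some distribution whose support has Hausdorff dimension zero. Second, for integrated mean squared error, nonnegative kernels and $F$ with a finite mean, a saving that is eventually at least of order $n^{2/9}$ forces a square integrable density. More generally, for $0<\alpha\le1$, the order $n^{8/9-2/(3\alpha)}$ forces absolute continuity with respect to $\alpha$-dimensional Hausdorff measure. These orders are also sharp, and we obtain their counterparts for a class of higher-order kernels.

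**Key words and phrases.** Absolute continuity; deficiency; Hausdorff dimension; nonparametric distribution estimation; singular distributions.

**MSC 2020:** Primary 62G05; secondary 62G20, 28A78.

## 1 Introduction

The statistical case for smoothing the empirical distribution $F_n$ rests on a second-order effect. It is measured by the deficiency of Hodges and Lehmann (1970), the number of extra observations that $F_n$ needs to match the risk of the kernel estimator of Nadaraya (1964). For smooth $F$, this number can be made to grow like $n^{2/3}$ with a nonnegative kernel, and faster with kernels of higher order (Azzalini, 1981; Reiss, 1981; Falk, 1983; Berg and Politis, 2009). Chacón et al. (2014) give a general Fourier analysis of the integrated risk, and Lyu et al. (2026) compute deficiencies for a multivariate smoother. All of these results assume a density. Mynbaev et al. (2022) remove every restriction on $F$ and bound the bias of the kernel estimator by the local oscillation of $F$. Related bounds appear in Adell et al. (2026) and, under measurement error, in Mynbaev et al. (2026). These papers show that smoothing remains valid without a density, but they do not determine whether it remains useful.

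We ask how large the deficiency can be for a singular distribution or, equivalently, how large it must be to force a density to exist. One might expect that a singular $F$ allows essentially no saving. In fact it can allow a saving that grows like a power of $n$ along the whole sequence of sample sizes, and we find the exact barrier. For kernels such as Epanechnikov's it is $\sqrt n$ for pointwise risk (Theorems 1 and 2) and $n^{2/9}$ for integrated risk (Theorems 3 and 4). The pointwise barrier does not depend on the dimension of the distribution. The integrated barrier does, and a divergent saving requires dimension at least $3/4$. To our knowledge, neither the barriers nor the examples have appeared before.

Deducing regularity from performance is in the spirit of maxiset theory (Bertin and Rivoirard, 2009), although that theory concerns first-order rates. Theorem 1 is also related to criteria for differentiability and absolute continuity in terms of approximate symmetry or flatness (Stein and Zygmund, 1964; Orponen, 2019), and we borrow the Marcinkiewicz integral from that tradition. Those criteria use information at all small scales. A bandwidth sequence may skip almost all scales, and the exponents above measure what can be hidden in the scales it skips.

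Section 2 treats pointwise risk, Section 3 treats integrated risk, and Section 4 concludes. The proofs are collected in the appendix. We write $\mu$ for the probability measure of $F$, $\mu_s$ for its singular part (atoms included), $\psi$ for its characteristic function, and $\omega(x,h)=F(x+h)-F(x-h)$. Further, $(\mathcal FK)(t)=\int e^{itz}K(z)dz$, $\|\cdot\|_p$ is the $L_p(\mathbb R)$ norm, $\chi_S$ is the indicator of $S$, $u_+=\max\{u,0\}$, and $\mathcal H^\alpha$ is $\alpha$-dimensional Hausdorff measure. The positive constants $c$ and $C$ may change from line to line.

## 2 Deficiency at a point

Throughout, $K$ is even and bounded, vanishes outside $[-1,1]$, and has integral one. Put $U(t)=\int_t^\infty K(z)dz$ and $\kappa=\int U(t)(1-U(t))dt$. For a random sample $\{X_i\}_{i=1}^n$ from $F$, the kernel estimator is
$$\hat F(x)=\frac1n\sum_{i=1}^nU\left(\frac{X_i-x}{h}\right).$$
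The bandwidth $h=h_n>0$ is nonrandom. It may depend on $F$, but not on $x$. Let $\sigma^2=F(1-F)$, $b_h(x)=E\hat F(x)-F(x)$, and
$$f_h(x)=\frac1h\int K\left(\frac{y-x}h\right)dF(y),\qquad s_h(x)=\int [U(1-U)]\left(\frac{y-x}h\right)dF(y).$$
Note that $E\hat F$ is an indefinite integral of $f_h$.

Since $F_n(x)$ has mean squared error $\sigma^2(x)/n$, its deficiency at $x$ is
$$d_n(x)=\frac{\sigma^2(x)}{E(\hat F(x)-F(x))^2}-n.$$
We set $d_n(x)=0$ if $\sigma^2(x)=0$. In this section the kernel is restricted as follows.

**Assumption 1.** *$K$ is nonnegative, Lipschitz on $\mathbb R$, and nonincreasing on $[0,\infty)$.*

The Epanechnikov, triangular and biweight kernels qualify. Under Assumption 1, $U(t)\ge1/2$ if and only if $t\le0$. Hence $\hat F(x)$ has positive variance whenever $\sigma^2(x)>0$, and $d_n(x)$ is finite. We begin with a standard identity.

**Lemma 1.** *For any $F$, $nE(\hat F(x)-F(x))^2=\sigma^2(x)-g_n(x)$, where*
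$$g_n=s_h-(1-2F)b_h-(n-1)b_h^2. \tag{1}$$
*Consequently, $d_n=ng_n/(\sigma^2-g_n)$ wherever $\sigma^2>0$.*

**Remark 1.** If $F$ is twice continuously differentiable near $x$ and $F'(x)>0$, then $s_h(x)\sim\kappa F'(x)h$ and $b_h(x)=O(h^2)$. Taking $h$ to be a small multiple of $n^{-1/3}$ gives the classical order $n^{2/3}$. At a kink, where the one-sided derivatives are finite and unequal, $s_h(x)=O(h)$ and $|b_h(x)|\ge ch$ for small $h$. There $d_n(x)$ is bounded above for every choice of $h_n\to0$.

Our first theorem relies on two lemmas. In both, $S$ is a nonempty compact set of continuity points of $F$. A *gap* is a connected component $G$ of $\mathbb R\setminus S$. For $x\in S$, let $\rho_G(x)$ be the $\mu$-measure of the interval between $x$ and the nearest endpoint of $G$. Lemma 2 is Marcinkiewicz's lemma (see Stein, 1970, Chapter I) with distance measured by $\mu$.

**Lemma 2.** *For $\mu$-almost every $x\in S$, all $\rho_G(x)$ are positive and $\sum_G(\mu(G)/\rho_G(x))^2<\infty$.*

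**Lemma 3.** *Suppose that Assumption 1 holds. Let $I=[y-r,y+r]$, $M>0$ and $\varepsilon\ge0$. If $F(v)-F(u)\le M(v-u)+\varepsilon$ for all $u\le v$ in $S\cap I$, then*
$$f_r(y)\le M+C\left(\frac\varepsilon r+\frac1{Mr^2}\sum_{G\cap I\ne\emptyset}\mu(G)^2\right),$$
*where $C$ depends only on $K$.*

The coefficient of $M$ is exactly one, so the bound can be iterated over infinitely many scales. The gaps enter only through their squared masses, which Lemma 2 controls.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $F$ be any distribution function and let $h_n\to0$.*

*(i) For $\mu_s$-almost every $x$, $\liminf_{n\to\infty}d_n(x)/\sqrt n\le0$.*

*(ii) If also $\inf_nh_{n+1}/h_n>0$, then for $\mu_s$-almost every $x$, $\liminf_{n\to\infty}d_n(x)/n^\gamma\le0$ for all $\gamma>0$.*

In particular, if $\liminf d_n(x)/\sqrt n>0$ for $\mu$-almost every $x$, then $F$ is absolutely continuous.

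To show that $\sqrt n$ cannot be lowered we use a construction of Cantor type. Let $w$ be a bounded probability density vanishing outside $[0,1]$, and put $\varphi_0=w$ and $\lambda_0=1$. At stage $i\ge1$, choose negative integer powers of two with $\lambda_i\le\delta_i\le\lambda_{i-1}$, and set
$$\varphi_i(x)=\sum_{l=0}^{1/\delta_i-1}\frac{m_{il}}{\lambda_i}\,w\left(\frac{x-l\delta_i}{\lambda_i}\right),\qquad m_{il}=\int_{l\delta_i}^{(l+1)\delta_i}\varphi_{i-1}(z)dz.$$
Thus the mass in each cell of length $\delta_i$ is moved into a subinterval of length $\lambda_i$. Let $\Phi_i$ be the distribution function of $\varphi_i$, and let $L_i=\|\varphi_i\|_\infty\ge1$. Let $\Gamma_i$ be the union of the intervals $[l\delta_i,l\delta_i+\lambda_i]$ with $m_{il}>0$.

**Lemma 4.** *If $L_i\delta_{i+1}\to0$, then $\Phi_i$ converges to a continuous distribution function $F$. For $i\geq1$, we have $F=\Phi_i$ on $\delta_{i+1}\mathbb Z$, $\|F-\Phi_i\|_\infty\le L_i\delta_{i+1}$ and $\mu(\Gamma_i)=1$. If $\lambda_i^\alpha/\delta_i\to0$, the support of $F$ is $\mathcal H^\alpha$-null.*

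**Theorem 2.** *Suppose that Assumption 1 holds, and let $0<\epsilon_n\to0$. There are a continuous $F$, supported on a compact set of Hausdorff dimension zero, and a nonincreasing sequence $h_n\to0$ such that, for $\mu$-almost every $x$,*
$$d_n(x)\ge\epsilon_n\sqrt n\quad\text{for all large }n.$$

**Remark 2.** The mechanism is, informally, as follows. Structure of period $\delta$ adds a bias of order $\delta$ to an estimator with a much larger, nearly constant bandwidth. This is harmless until $n$ is close to $\delta^{-2}$. At that point the bandwidth drops far enough to resolve the structure, and the saving is close to $n\delta\approx\sqrt n$. Theorem 1(ii) shows that abrupt drops are needed for any polynomial saving.

## 3 Integrated deficiency and the dimension of a distribution

In this section $F$ is nondegenerate and has a finite mean, so that $\bar\sigma^2=\int\sigma^2(x)dx\in(0,\infty)$. With $\bar g_n=\int g_n(x)dx$, the deficiency under mean integrated squared error is
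$$D_n=\frac{\bar\sigma^2}{E\int(\hat F(x)-F(x))^2dx}-n=\frac{n\bar g_n}{\bar\sigma^2-\bar g_n}. \tag{2}$$
We now allow the kernel to change sign.

**Assumption 2.** *$\kappa>0$ and, for some even integer $k\ge2$ and all $t$,*
$$c\min\{|t|^k,1\}\le|1-(\mathcal FK)(t)|\le C\min\{|t|^k,1\}.$$

Every nonnegative $K$ satisfies Assumption 2 with $k=2$. An example for any even $k$ is defined by $1-\mathcal FK=(1-\mathcal FK_0)^{k/2}$, where $K_0$ is the triangular density on $[-2/k,2/k]$. Here $\kappa>0$ because $\kappa=(2\pi)^{-1}\int t^{-2}(1-|(\mathcal FK)(t)|^2)dt$ (Chacón et al., 2014, Lemma 1).

Let $B(h)=\|b_h\|_2^2$. The Fourier formula in part (ii) of the next lemma is well known (Abdous, 1993; Chacón et al., 2014). Part (iii) exploits the monotonicity of $F$. It shows that the bias at a single bandwidth limits the average size of $|\psi|^2$ in every higher octave.

**Lemma 5.** *Suppose that Assumption 2 holds, and let $h>0$. With constants that depend only on $K$:*

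*(i) $|\bar g_n-\kappa h+(n-1)B(h)|\le Ch\sup_y\omega(y,h)$;*

*(ii) $B(h)=\pi^{-1}\int_0^\infty t^{-2}|1-(\mathcal FK)(ht)|^2|\psi(t)|^2dt\ \ge\ ch^{2k}\int_0^{1/h}t^{2k-2}|\psi(t)|^2dt$;*

*(iii) for every $T\ge1/h$,*
$$\left(\frac1T\int_T^{2T}|\psi(t)|^2dt\right)^2\le CB(h)\int_0^{1/h}|\psi(t)|^2dt.$$

For $0<\alpha\le1$, define
$$\gamma_k(\alpha)=1-\frac{k-1}{(2k-1)^2}-\frac{k}{(2k-1)\alpha},\qquad\text{so that}\qquad\gamma_2(\alpha)=\frac89-\frac2{3\alpha}.$$

**Theorem 3.** *Suppose that Assumption 2 holds, that $F$ is nondegenerate with a finite mean, and that $0<\alpha\le1$. If $\liminf_{n\to\infty}D_n/n^{\gamma_k(\alpha)}>0$ for some sequence $h_n>0$, then*
$$\int_{\mathbb R}|t|^{\alpha-1}|\psi(t)|^2dt<\infty. \tag{3}$$
*Consequently, $\mu$ vanishes on every $\mathcal H^\alpha$-null set. If $\alpha=1$, then $F$ has a square integrable density.*

**Theorem 4.** *Suppose that Assumption 2 holds, and let $0<\alpha\le1$ and $0<\epsilon_n\to0$. There are a continuous $F$, supported on a compact $\mathcal H^\alpha$-null set, and a sequence $h_n\to0$ such that $D_n\ge\epsilon_nn^{\gamma_k(\alpha)}$ for all large $n$.*

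Since $\gamma_2(1)=2/9$ and $\gamma_2(3/4)=0$, the two theorems give the following.

**Corollary 1.** *Let $K$ be nonnegative, and let $F$ be nondegenerate with a finite mean.*

*(i) If $F$ has no square integrable density, then $\liminf D_n/n^{2/9}\le0$ for every bandwidth sequence. Every smaller order is attained by some singular distribution.*

*(ii) If $\mu$ charges an $\mathcal H^{3/4}$-null set, then $\liminf D_n\le0$ for every bandwidth sequence. For each $\alpha\in(3/4,1]$, some distribution supported on an $\mathcal H^\alpha$-null set has $D_n\to\infty$ for suitable bandwidths.*

For example, the first statement of (ii) applies whenever $\mu$ charges the middle-thirds Cantor set.

**Remark 3.** For general $k$, the exponent that forces a density is $\gamma_k(1)=2(k-1)^2/(2k-1)^2$. The critical dimension, at which $\gamma_k$ vanishes, is $k(2k-1)/(4k^2-5k+2)$. For $k=4$ these are $18/49$ and $14/23$, and both tend to $1/2$ as $k\to\infty$.

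## 4 Conclusion

A density is not needed for kernel smoothing to save a polynomial number of observations. It is needed once the saving reaches an explicit order for all large $n$, and we have determined that order, including the boundary case, for pointwise and integrated risk. The bandwidths in Theorems 2 and 4 are tailored to $F$. We have not treated bandwidths that depend on the data or on $x$, nor the pointwise problem for kernels that change sign.

## Appendix

**Lemma 1.** *Proof.* The variable $U((X_1-x)/h)$ has mean $F+b_h$ and second moment $F+b_h-s_h$. Its variance is therefore $\sigma^2+(1-2F)b_h-b_h^2-s_h$. Adding $nb_h^2$ gives (1). □

**Lemma 2.** *Proof.* Fix a gap $G$ and $t\ge0$. On either side of $G$, the points $x\in S$ with $\rho_G(x)\le t$ form a compact set. If this set is nonempty, it lies between $G$ and its own farthest point, so it has mass at most $t$. Hence
$$\mu\{x\in S:\rho_G(x)\le t\}\le2t.$$
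Taking $t=0$ proves the first claim, as there are countably many gaps. If $m=\mu(G)>0$, the same bound gives
$$\int_S\left(\frac m{m+\rho_G}\right)^2d\mu\le2\int_0^\infty\frac{m^2}{(m+t)^2}dt=2m.$$
Summing over gaps shows that $\sum_G\mu(G)^2/(\mu(G)+\rho_G(x))^2<\infty$ for $\mu$-almost every $x\in S$. For such $x$, all but finitely many gaps satisfy $\mu(G)\le\rho_G(x)$, and the second claim follows. □

**Lemma 3.** *Proof.* Since $K(t)=\int_{|t|}^\infty|K'(z)|dz$, Fubini's theorem gives
$$f_r(y)=\frac1{r^2}\int_0^r|K'(z/r)|\,\omega(y,z)\,dz,\qquad\frac1{r^2}\int_0^r|K'(z/r)|\,2z\,dz=1. \tag{4}$$
Define $e=0$ on $S$, and $e(z)=(\mu(G)-M\operatorname{dist}(z,S))_+$ for $z$ in a gap $G$. Then $\int_Ge(z)dz\le\mu(G)^2/M$. If $y$ lies in a gap $G_y$, let $e_0(z)=(\mu(G_y)-2Mz)_+$, so that $\int_0^\infty e_0(z)dz\le\mu(G_y)^2/M$. If $y\in S$, let $e_0=0$. We claim that, for $0<z<r$,
$$\omega(y,z)\le2Mz+\varepsilon+e(y-z)+e(y+z)+e_0(z). \tag{5}$$

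If $[y-z,y+z]$ does not meet $S$, then $\omega(y,z)\le\mu(G_y)\le2Mz+e_0(z)$.

Otherwise, let $u$ and $v$ be the first and last points of $S$ in this interval. If $v<y+z$, then $(v,y+z]$ lies in one gap and $\operatorname{dist}(y+z,S)\le y+z-v$. In all cases, therefore,
$$F(y+z)-F(v)\le M(y+z-v)+e(y+z).$$
Since $u$ is not an atom, we similarly have $F(u)-F(y-z)\le M(u-y+z)+e(y-z)$. Adding the assumed bound on $F(v)-F(u)$ proves (5).

Substituting (5) in (4) and using the boundedness of $K'$ completes the proof. □

**Theorem 1.** *Proof.* Take $\gamma=1/2$ for part (i). For part (ii), it suffices to treat a fixed rational $\gamma\in(0,1/2]$. At an atom of mass $p$ we have $b_{h_n}\to-p/2$, so $d_n\le0$ eventually by (1).

Suppose that the conclusion fails. By inner regularity, there are an integer $m$ and a compact set $S$ of continuity points such that $\mu_s(S)>0$ and
$$\sigma^2(y)\ge1/m,\qquad d_n(y)\ge n^\gamma/m\qquad\text{for all }y\in S,\ n\ge m.$$
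On $S$, then, $g_n=\sigma^2d_n/(n+d_n)\ge n^{\gamma-1}/(2m^2)$. Since $|b_h|\le1/n+nb_h^2/4$, (1) also gives $g_n\le s_h+1/n-nb_h^2/4$ for $n\ge2$. Hence, for some $n_0$,
$$s_{h_n}(y)\ge cn^{\gamma-1}+\tfrac14nb_{h_n}(y)^2\qquad\text{for all }y\in S,\ n\ge n_0. \tag{6}$$
Also, $U(t)(1-U(t))\le U(|t|)\le\min\{K(t),1\}$, so
$$s_h(y)\le hf_h(y)\quad\text{and}\quad s_h(y)\le\mu([y-h,y+h]). \tag{7}$$

A singular measure has infinite symmetric derivative almost everywhere with respect to itself (Rudin, 1987, Theorem 7.15). We may thus fix $x\in S$ that satisfies the conclusion of Lemma 2 and has $\omega(x,h)/h\to\infty$ as $h\to0$. By (4), $f_h(x)\to\infty$. Write $\rho_G=\rho_G(x)$.

*Step 1: choice of scales.* For $j\ge1$, let $t_j$ be the smallest integer power of two such that $h_n\le t_j$ for all $n>n_{j-1}$. Let $n_j$ be the largest $n$ with $h_n>t_j/2$, and put $r_j=h_{n_j}$. Then
$$n_j>n_{j-1},\qquad t_j/2<r_j\le t_j,\qquad h_{n_j+1}\le t_{j+1}\le t_j/2.$$
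Define
$$M_j=\sup_{|y-x|\le t_j}f_{r_j}(y),\quad a_j=M_jt_j,\quad\ell_j=M_jt_{j+1},\quad I_j=[x-2t_{j+1},x+2t_{j+1}].$$
Since $F$ is continuous at $x$, we have $\mu(I_j)\to0$ and $\ell_j\le a_j\le2K(0)\omega(x,2t_j)\to0$. Moreover, $M_j\ge f_{r_j}(x)\to\infty$. We will reach a contradiction by showing that $M_j$ is bounded.

*Step 2: increments of $F$ on $S$.* Note that $I_j\subset[x-t_j,x+t_j]$. By (6) and (7), $b_{r_j}^2\le4a_j/n_j$ on $S\cap I_j$. The derivative of $F+b_{r_j}$ is at most $M_j$ on $I_j$. Thus, for $u\le v$ in $S\cap I_j$,
$$F(v)-F(u)\le M_j(v-u)+\varepsilon_j,\qquad\text{where }\varepsilon_j=4\sqrt{a_j/n_j}. \tag{8}$$
With $\theta=\gamma/(2-2\gamma)>0$, we claim that
$$\varepsilon_j\le Ca_j^\theta(\mu(I_j)+\ell_j). \tag{9}$$
In part (i), $\theta=1/2$. Applying (6) and (7) at $x$ with sample size $n_j+1$ gives $c(n_j+1)^{-1/2}\le\mu(I_j)$, which proves (9).

In part (ii), the same inequalities with sample size $n_j$ give $cn_j^{\gamma-1}\le a_j$, so $\varepsilon_j\le Ca_j^{1+\theta}$. The condition on the bandwidths gives $t_{j+1}\ge h_{n_j+1}\ge ct_j$. Hence $a_j\le C\ell_j$, and (9) follows.

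*Step 3: the mass of $I_j$.* A gap that meets $I_j$ has $\rho_G\le\mu(I_j)$. By Lemma 2, only finitely many gaps have $\mu(G)>\rho_G/8$, and each has $\rho_G>0$. For large $j$, every gap that meets $I_j$ therefore has mass at most $\mu(I_j)/8$.

Apply (8) to the first and last points of $S\cap I_j$. The part of $I_j$ not between these points lies in at most two gaps, so
$$\mu(I_j)\le4\ell_j+\varepsilon_j+\mu(I_j)/4.$$
By (9), $\varepsilon_j\le(\mu(I_j)+\ell_j)/4$ for large $j$. Consequently, for large $j$,
$$\mu(I_j)\le9\ell_j\quad\text{and}\quad\varepsilon_j\le Ca_j^\theta\ell_j. \tag{10}$$

*Step 4: iteration.* If $|y-x|\le t_{j+1}$, then $[y-r_{j+1},y+r_{j+1}]\subset I_j$. Lemma 3, (8) and (10) now give
$$M_{j+1}\le M_j(1+C\eta_j),\qquad\eta_j=a_j^\theta+\ell_j^{-2}\sum_{\rho_G\le9\ell_j}\mu(G)^2. \tag{11}$$
The second term of $\eta_j$ is at most $81\sum_{\rho_G\le9\ell_j}(\mu(G)/\rho_G)^2$, which tends to zero by Lemma 2. Hence $M_{j+1}\le\frac32M_j$ from some index $j_0$ on. It follows that $a_{j+1}\le\frac34a_j$ and $\ell_{j+1}\le\frac34\ell_j$ for $j\ge j_0$. Summing geometric series,
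$$\sum_{j\ge j_0}\eta_j\le C+\sum_G\mu(G)^2\sum_{j\ge j_0:\ \ell_j\ge\rho_G/9}\ell_j^{-2}\le C+C\sum_G\frac{\mu(G)^2}{\rho_G^2}<\infty.$$
By (11), $M_j$ is bounded, which is the desired contradiction. □

**Lemma 4.** *Proof.* The functions $\Phi_j$ with $j\ge i$ are nondecreasing and agree on $\delta_{i+1}\mathbb Z$. Each therefore differs from $\Phi_i$ by at most $L_i\delta_{i+1}$. This gives uniform convergence and the first two properties of $F$. The endpoints of the intervals that form $\Gamma_i$ lie in $\delta_{i+1}\mathbb Z$, so $\mu(\Gamma_i)=1$. The support of $F$ is thus covered by at most $1/\delta_i$ intervals of length $\lambda_i$, which proves the last claim. □

**Theorem 2.** *Proof.* Use the construction with $w=\chi_{[0,1]}$ and $\lambda_i=\delta_i^{i+1}$. Then $\varphi_i=L_i$ on $\Gamma_i$, and $L_{i+1}\lambda_{i+1}=L_i\delta_{i+1}$. Put $n_0=0$ and, for $i\ge0$,
$$H_i=2^{-i}\lambda_i,\qquad u_i=\kappa L_iH_i,\qquad v_i=L_i\delta_{i+1},\qquad n_{i+1}=\frac{u_i}{16v_i^2}.$$
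The $n_i$ need not be integers. Note that $u_i\le\kappa2^{-i}$ and $u_{i+1}=\kappa2^{-i-1}v_i$.

Once stage $i$ is complete, $u_i$ is fixed. Choose $\delta_{i+1}\le H_i$ so small that
$$v_i\le u_i/10,\qquad n_{i+1}\ge n_i+1,\qquad\epsilon_n\le\kappa2^{-i-4}\sqrt{u_i}\quad\text{for all }n>n_{i+1}.$$
By Lemma 4, the limit $F$ is continuous and its support is $\mathcal H^\alpha$-null for every $\alpha>0$. Set $h_n=H_i$ for $n_i<n\le n_{i+1}$.

Since $H_i\in\delta_{i+1}\mathbb Z$, the set of $x$ with $[x-H_i,x+H_i]\not\subset\Gamma_i$ has the same mass under $F$ as under $\Phi_i$. This mass is at most $2^{1-i}$. By the Borel–Cantelli lemma, $\mu$-almost every $x$ satisfies $0<F(x)<1$ and $[x-H_i,x+H_i]\subset\Gamma_i$ for all large $i$.

For such $x$ and $i$, $\Phi_i$ is affine with slope $L_i$ on $[x-H_i,x+H_i]$, and $\|F-\Phi_i\|_\infty\le v_i$. Since $b_h(x)=\int K(t)(F(x+ht)-F(x))dt$ and $K$ is even, $|b_{H_i}(x)|\le2v_i$. Since $U(1-U)$ has total variation $1/2$, integration by parts gives $s_{H_i}(x)\ge u_i-v_i/2$. Hence, for $n_i<n\le n_{i+1}$,
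$$g_n(x)\ge u_i-\tfrac52v_i-4nv_i^2\ge u_i/2.$$
By Lemma 1,
$$d_n(x)\ge ng_n(x)\ge\tfrac12\sqrt{n\,n_i}\,u_i=\kappa2^{-i-3}\sqrt{u_{i-1}}\sqrt n\ge\epsilon_n\sqrt n.\qquad\square$$

**Lemma 5.** *Proof.* (i) The function $W=U-\chi_{(-\infty,0]}$ is bounded, vanishes outside $[-1,1]$, and has integral zero. Also, $b_h(x)=\int W((y-x)/h)dF(y)$. Therefore
$$\left|\int(1-2F)b_h\,dx\right|=2\left|\iint(F(y)-F(x))W\left(\frac{y-x}h\right)dx\,dF(y)\right|\le Ch\sup_y\omega(y,h).$$
Now integrate (1), using $\int s_h(x)dx=\kappa h$.

(ii) The function $b_h$ is bounded and integrable. Its distributional derivative $f_h-\mu$ has Fourier transform $((\mathcal FK)(ht)-1)\psi(t)$. The claim follows from Plancherel's theorem and Assumption 2.

(iii) We may assume that $F$ is smooth. Indeed, we can convolve $F$ with a centered normal distribution and let its variance tend to zero, using (ii) and monotone convergence on both sides.

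Put $\zeta=b_h|b_h|$. Then $\zeta'=2|b_h|(f_h-F')$ is integrable and has integral zero. Since $F'\ge0$, we have $\zeta'\le2|b_h||f_h|$, and so
$$\|\zeta'\|_1=2\int(\zeta')_+\,dx\le4\|b_h\|_2\|f_h\|_2.$$
For all real $u$ and $v$, $(u-v)^2\le2\big|u|u|-v|v|\big|$. Hence
$$\int(b_h(x+1/T)-b_h(x))^2dx\le\frac2T\|\zeta'\|_1\le\frac8T\|b_h\|_2\|f_h\|_2. \tag{12}$$
By Plancherel's theorem, Assumption 2 and $T\ge1/h$, the left side of (12) equals
$$\frac4\pi\int_0^\infty\sin^2\left(\frac t{2T}\right)\frac{|1-(\mathcal FK)(ht)|^2}{t^2}|\psi(t)|^2dt\ge\frac c{T^2}\int_T^{2T}|\psi(t)|^2dt. \tag{13}$$
Finally, let $Z=(X_1-X_2)/(2h)$. Since $K$ is bounded and vanishes outside $[-1,1]$,
$$\|f_h\|_2^2\le\frac ChP(|Z|\le1)\le\frac ChE\left(\frac{\sin Z}Z\right)^2=C\int_{-1/h}^{1/h}(1-h|t|)|\psi(t)|^2dt. \tag{14}$$
Combining (12)–(14) proves (iii). □

In the last two proofs we write
$$q=2k-1,\qquad\gamma=\gamma_k(\alpha)<1,\qquad\beta=q(1-\gamma)-1=\frac{k(q-\alpha)}{q\alpha}>0.$$

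**Theorem 3.** *Proof.* By (2), $\bar g_n=\bar\sigma^2D_n/(n+D_n)\ge cn^{\gamma-1}$ for large $n$. By Lemma 5(i), $\bar g_n\le Ch_n-(n-1)B(h_n)$. Thus, for some $C_0$ and all large $n$,
$$h_n\ge cn^{\gamma-1}\quad\text{and}\quad B(h_n)\le C_0h_n/n. \tag{15}$$
By Lemma 5(ii), $B$ is continuous. Since $|\psi|\ge1/2$ near zero, the same lemma gives $B(h)\ge c\min\{h^{2k},h\}$. In particular, (15) forces $h_n\to0$.

For large $j$, let $1/T_j$ be the largest $h\in(0,1]$ with $B(h)\le C_0h2^{-j}$. Then $T_j$ is nondecreasing and tends to infinity. By (15) with $n=2^j$, $T_j\le C2^{j(1-\gamma)}$. Define the positive nondecreasing sequences
$$A_j=\int_0^{T_j}t^{q-1}|\psi(t)|^2dt,\qquad J_j=\int_0^{T_j}t^{\alpha-1}|\psi(t)|^2dt.$$
To prove (3), we must show that $J_j$ is bounded.

Lemma 5(ii) gives
$$A_j\le C2^{-j}T_j^q\le C2^{j\beta}. \tag{16}$$
The first inequality in (16) implies
$$B(1/T_j)\le C_02^{-j}/T_j\le C2^{-2kj/q}A_j^{-1/q}.$$
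By Hölder's inequality,
$$\int_0^{T_j}|\psi(t)|^2dt\le J_j^{(q-1)/(q-\alpha)}A_j^{(1-\alpha)/(q-\alpha)}.$$
Inserting these two bounds in Lemma 5(iii), we obtain, for all $T\ge T_j$,
$$\int_T^{2T}t^{\alpha-1}|\psi(t)|^2dt\le CP_jT^\alpha,\qquad P_j=2^{-kj/q}\left(J_jA_j^{-\alpha/q}\right)^{(k-1)/(q-\alpha)}. \tag{17}$$

Let $R>0$. On the part of $[T_j,T_{j+1}]$ below $R$, sum (17) over the values $T=2^iT_j\le R$ with $i\geq0$. On the part above $R$, use $t^{\alpha-1}\le R^{\alpha-q}t^{q-1}$. This yields
$$J_{j+1}-J_j\le CP_jR^\alpha+A_{j+1}R^{\alpha-q}.$$
Choose $R^q=A_{j+1}/P_j$ and put $\nu=(k-1)/q\in(0,1)$. Since $k(q-\alpha)/q^2=\beta\alpha/q$,
$$J_{j+1}-J_j\le CP_j^{1-\alpha/q}A_{j+1}^{\alpha/q}=CJ_j^\nu\,\xi_j^{\alpha/q},\qquad\xi_j=2^{-j\beta}A_{j+1}A_j^{-\nu}. \tag{18}$$

By (16), $2^{-j\beta}A_{j+1}$ is bounded. We therefore have both
$$\xi_j\le CA_j^{-\nu}\qquad\text{and}\qquad\xi_j\le C\left(2^{-j\beta}A_{j+1}/A_j\right)^\nu.$$
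Along the indices with $A_{j+1}>2A_j$, the first bound decreases geometrically. At the remaining indices, the second bound is at most $C2^{-j\beta\nu}$. Hence $\sum_j\xi_j^{\alpha/q}<\infty$. As $J_j$ is bounded away from zero, (18) gives $J_{j+1}\le J_j(1+C\xi_j^{\alpha/q})$. Thus $J_j$ is bounded, and (3) holds.

If $\alpha=1$, Plancherel's theorem provides a square integrable density. If $\alpha<1$, we use the classical energy argument (see Mattila, 1995, Chapters 8 and 12). For $u>0$,
$$Ee^{-u^2(X_1-X_2)^2/2}=\frac1{u\sqrt{2\pi}}\int e^{-t^2/(2u^2)}|\psi(t)|^2dt.$$
Multiplying by $u^{\alpha-1}$ and integrating over $u>0$ shows that $E|X_1-X_2|^{-\alpha}$ is a constant multiple of the integral in (3). The sets $S_m=\{x:\int|x-y|^{-\alpha}dF(y)\le m\}$, $m\in\mathbb N$, therefore exhaust $\mu$. A set of diameter $r$ that meets $S_m$ has mass at most $mr^\alpha$. So every $\mathcal H^\alpha$-null set meets each $S_m$ in a $\mu$-null set. □

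**Theorem 4.** *Proof.* Use the construction with $w$ infinitely differentiable on $\mathbb R$, and let $\lambda_i$ be the largest power of two not exceeding $2^{-i}\delta_i^{1/\alpha}$. We will ensure that $L_{i-1}\delta_i\to0$. Since $\lambda_i^\alpha/\delta_i\le2^{-i\alpha}$, Lemma 4 then gives a continuous $F$ with $\mathcal H^\alpha$-null support in $[0,1]$.

For $i\ge1$, put $N_i=L_{i-1}\delta_i\lambda_i^{-q}\ge1$. Then
$$\|\varphi_i^{(k-1)}\|_2^2=\|w^{(k-1)}\|_2^2\,\lambda_i^{-q}\sum_lm_{il}^2\le CN_i.$$
By the formula in Lemma 5(ii), the integrated squared bias under $\Phi_i$ is at most $CN_ih^{2k}$. The difference $F-\Phi_i$ vanishes outside $[0,1]$, so it contributes at most $(1+\|K\|_1)L_i\delta_{i+1}$ to $\|b_h\|_2$. Thus, for all $i\ge1$ and $h>0$,
$$B(h)\le C_1\left(N_ih^{2k}+L_i^2\delta_{i+1}^2\right), \tag{19}$$
where $C_1$ depends only on $K$ and $w$.

Put $a=\kappa/(4C_1)$, $n_1=0$ and, for $i\ge1$,
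$$\tau_i=\frac a{N_i}\left(\frac{N_i}{L_i^2}\right)^{q/(2k)},\qquad n_{i+1}=\tau_i\delta_{i+1}^{-q/k},\qquad c_{i+1}=2^{-i-2}\left(\frac{a\tau_i^\beta}{L_i}\right)^{1/q}.$$
The numbers $\tau_i$ and $c_{i+1}$ are determined by the first $i$ stages. Starting with $\delta_1=1/2$, we can therefore choose $\delta_{i+1}\le\lambda_i$ so small that
$$L_i\delta_{i+1}\le2^{-i},\qquad n_{i+1}\ge n_i+1,\qquad\epsilon_n\le\kappa c_{i+1}\quad\text{for all }n>n_{i+1}.$$

For $n_i<n\le n_{i+1}$, set $h_n=(a/(nN_i))^{1/q}$. Then $h_n\to0$. The inequality $n\le n_{i+1}$ is equivalent to $L_i^2\delta_{i+1}^2\le N_ih_n^{2k}$, so (19) gives
$$nB(h_n)\le2C_1nN_ih_n^{2k}=\kappa h_n/2.$$
Since $F$ is uniformly continuous, Lemma 5(i) yields $\bar g_n\ge\kappa h_n/4$ for large $n$. As $\bar\sigma^2\le1/4$, (2) gives $D_n\ge\kappa nh_n$.

It remains to bound $nh_n$. For $i\ge2$ and $n_i<n\le n_{i+1}$,
$$n^\beta\ge\tau_{i-1}^\beta\delta_i^{1-q/\alpha}\qquad\text{and}\qquad N_i\le2^{(i+1)q}L_{i-1}\delta_i^{1-q/\alpha}.$$
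The powers of $\delta_i$ cancel, and
$$\left(\frac{nh_n}{n^\gamma}\right)^q=\frac{an^\beta}{N_i}\ge c_i^q.$$
Hence $D_n\ge\kappa c_in^\gamma\ge\epsilon_nn^\gamma$ for all large $n$. □

## References

Abdous, B. (1993). Note on the minimum mean integrated squared error of kernel estimates of a distribution function and its derivatives. *Communications in Statistics - Theory and Methods,* 22, 603–609.

Adell, J. A., Alcalá, J. T., & Sangüesa, C. (2026). Explicit confidence bands and intervals for distribution functions and their derivatives via random Weierstrass-type operators. arXiv:2606.24345.

Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika,* 68, 326–328.

Berg, A. & Politis, D. (2009). CDF and survival function estimation with infinite-order kernels. *Electronic Journal of Statistics,* 3, 1436–1454.

Bertin, K. & Rivoirard, V. (2009). Maxiset in sup-norm for kernel estimators. *Test,* 18, 475–496.

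Chacón, J. E., Monfort, P., & Tenreiro, C. (2014). Fourier methods for smooth distribution function estimation. *Statistics and Probability Letters,* 84, 223–230.

Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. *Statistica Neerlandica,* 37, 73–83.

Hodges, J. L. & Lehmann, E. L. (1970). Deficiency. *Annals of Mathematical Statistics,* 41, 783–801.

Lyu, G., Ouimet, F., & Feng, C. (2026). Asymptotic properties of the multivariate Szász–Mirakyan estimator for cumulative distribution functions on the nonnegative orthant. arXiv:2601.18178.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, Cambridge.

Mynbaev, K., Martins-Filho, C., & Brown, C. (2026). Estimation of distribution functions, their jumps and interval probabilities under measurement error. arXiv:2608.13152.

Mynbaev, K., Martins-Filho, C., & Henderson, D. J. (2022). Nonparametric estimation of unrestricted distributions and their jumps. *Canadian Journal of Statistics,* 50, 638–662.

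Nadaraya, E. A. (1964). Some new estimates for distribution functions. *Theory of Probability and Its Applications,* 9, 497–500.

Orponen, T. (2019). Absolute continuity and α-numbers on the real line. *Analysis & PDE,* 12, 969–996.

Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. *Scandinavian Journal of Statistics,* 8, 116–119.

Rudin, W. (1987). *Real and Complex Analysis.* 3rd Edition. McGraw-Hill, New York.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton, NJ.

Stein, E. M. & Zygmund, A. (1964). On the differentiability of functions. *Studia Mathematica,* 23, 247–283.
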